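# Localization threshold and fractal dimension of low-lying Laplacian eigenvectors in sparse graphs with slightly perturbed vertex weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral partitioning of sparse graphs is obstructed by eigenvectors that localize on aggregates of low-degree vertices. We determine how far up the spectrum this localization extends and what replaces it. We consider two-block random graphs with $N$ vertices and bounded, nonconstant degrees of at least three. The Laplacian may be unnormalized or normalized, and its vertex weights carry independent noise of vanishing size $\exp[-(\ln N)^a]$, with $a>0$ small. The cavity equation of the noiseless model defines an exponent $\alpha\in(1,2)$. For $0<\beta<1$, we prove that all but a vanishing fraction of the lowest $N^\beta$ eigenvectors occupy $N^{\mathcal D+o(1)}$ vertices, where $\mathcal D=\max\{0,(\alpha\beta-1)/(\alpha-1)\}$. Localization thus ends at the index $N^{1/\alpha+o(1)}$. Beyond it lies a phase of extended, nonergodic eigenvectors, whose multifractal spectrum we obtain for all moments of order at most two.

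## I. Introduction

The spectral method partitions a graph using the lowest eigenvectors of a Laplacian. On sparse graphs it falls short of Bayesian inference [1], and a common explanation is that these eigenvectors localize [2].

Kawamoto and Kabashima [3] examined this effect in two-block random graphs with prescribed degrees. They traced localization to *defects*, which are aggregates of low-degree vertices. They estimated its onset by placing one aggregate in a tree with an effective background, as in [4], and measured it numerically with the inverse participation ratio (IPR).

A large graph contains many defects, however, and their states can resonate. The single-defect calculation therefore does not tell us which eigenvectors are localized. The natural heuristics even point in opposite directions. Defects produce an extremely thin Lifshitz tail at the spectral edge [5,6], and such tails are traditionally associated with localization. Yet Aizenman and Warzel [7] showed that, for random potentials on an infinite tree, resonances can delocalize the states of a Lifshitz tail.

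We show that both behaviors occur on a finite graph, on the two sides of a sharp threshold in the *index* of the eigenvector. Below $N^{1/\alpha}$, most eigenvectors occupy $N^{o(1)}$ vertices. Above it, they occupy a power of $N$ whose exponent increases continuously from zero to one. The entire transition takes place within $O((\ln\ln N)^{-2})$ of the spectral edge, so an analysis at fixed energy cannot see it.

Rigorous results in neighboring settings include the delocalization transition in Erdős–Rényi graphs of logarithmic degree [8], a mobility edge for the Anderson model on random regular graphs [9], and an absolutely continuous part in the averaged spectral measure of Galton–Watson trees [10]. Whether random graphs of bounded degree have nonergodic extended states at fixed energy has been debated [11], and such states have been established for dense Rosenzweig–Porter matrices [12].

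Closest to our result is the nonrigorous analysis of the Lévy–Rosenzweig–Porter ensemble, introduced by Monthus [13]. Our formula for $\mathcal D$ agrees with the one derived for that ensemble by Biroli and Tarzia [14]. There the heavy-tailed couplings are assumed and independent, whereas here the graph generates them. To our knowledge, neither the threshold nor the fractal phase has been established before for the Laplacian of a random graph of bounded degree.

The result has two restrictions beyond those on the degrees. Our proof needs a vanishing random perturbation of the vertex weights, although the exponents do not depend on it. The statements also concern most eigenvectors in a range of indices, and not a specified one such as the Fiedler vector.

We define the model in Sec. II and state the theorem in Sec. III. Section IV identifies the defects. Sections V and VI bound the tails of eigenvectors from above and below, and Sec. VII supplies two averaging tools. The matching bounds on the dimension are proved in Secs. VIII and IX, and Sec. X is a summary. Three auxiliary lemmas are proved in the appendices.

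## II. Two-block random graphs and the spectral method

We use the microcanonical ensemble of [3]. Fix a degree distribution $(b_j)$ with finite support, smallest degree $d\ge3$, largest degree $\Delta>d$, and mean $\bar c$. The bimodal distributions on $\{3,6\}$ and $\{3,9\}$ studied in [3] are examples. Fix module fractions $p_1,p_2>0$ with $p_1+p_2=1$, and fix $0<\gamma<\bar c\min\{p_1,p_2\}$.

For each $j$ in the support, module $i$ has $p_ib_jN$ vertices of degree $j$, and $\gamma N$ edges join the two modules. These prescribed numbers may have errors up to $N^{2/3}$. The graph $\mathcal G$, with vertex set $V$, is uniform among the simple graphs satisfying the constraints.

Let $L=D-A$, where $D$ is the degree matrix and $A$ is the adjacency matrix. The relaxations of RatioCut and Ncut give a vertex of degree $j$ the weight $\mu(j)=1$ and $\mu(j)=j$, respectively. We treat both cases together and also write $\mu$ for the diagonal matrix of weights. The perturbed Laplacian is

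$$\mathcal L=M^{-1/2}LM^{-1/2},\qquad M=\mu+\operatorname{diag}(\omega_x),\tag{1}$$

where the $\omega_x$ are independent and uniform on $[0,\sigma]$, with $\sigma=\exp[-(\ln N)^a]$. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\cdots$, with real orthonormal eigenvectors $u_1,u_2,\dots$.

## III. Localization threshold and fractal dimension

Put $\theta=(d-1)^{-1/2}$, $E_0=(d-2\sqrt{d-1})/\mu(d)$, and $w_j(E)=j-E\mu(j)$. Then

$$w_j(E_0)=\theta^{-1}+(j-1)\theta+\kappa(j-d),\tag{2}$$

with $\kappa=1-\theta$ for RatioCut and $\kappa=\theta(d-2)/d$ for Ncut.

A *branch* is a rooted tree, with degrees in the support of $(b_j)$, in which a vertex of degree $j$ has $j-1$ children. In the random branch, the degrees are independent with law $jb_j/\bar c$. The cavity equation at $E_0$ is

$$\zeta_v^{-1}=w_{d_v}(E_0)-\sum_{v'\text{ child of }v}\zeta_{v'}.\tag{3}$$

Let $\Pi_v$ be the product of $\zeta$ over the strict ancestors of $v$. The following lemma is proved in Appendix A.

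**Lemma 1.** *On every branch, (3) has a unique solution in $[0,\theta]$. Changing the boundary values at depth $n$ within $[0,\theta]$ changes the value at the root by $O(1/n)$, uniformly over branches. For $s>0$, the limit*

$$\rho(s)=\lim_{n\to\infty}\Big(\mathbb E\sum_{|v|=n}\Pi_v^s\Big)^{1/n}\tag{4}$$

*exists. It is continuous and strictly decreasing, and $\rho(1)>1>\rho(2)$.*

Define $\alpha\in(1,2)$ by $\rho(\alpha)=1$. It depends only on $(b_j)$ and on the choice of Laplacian.

**Theorem.** *There is $a_0>0$, depending only on $(b_j)$, such that the following holds in the model of Sec. II for $0<a<a_0$. Let $0<\beta<1$, $K=\lfloor N^\beta\rfloor$, and*

$$\mathcal D=\max\Big\{0,\frac{\alpha\beta-1}{\alpha-1}\Big\}.\tag{5}$$

*For every $\epsilon>0$ there is $c>0$ such that, with probability tending to one, all but at most $KN^{-c}$ of the vectors $u_1,\dots,u_K$ have both of the following properties.*

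*(i) The vertices with $N^{-\mathcal D-\epsilon}\le u_k(x)^2\le N^{-\mathcal D+\epsilon}$ contribute at least $1-N^{-c}$ to $\sum_xu_k(x)^2$.*

*(ii) For all $0<r\le2$,*

$$\Big|\log_N\sum_x|u_k(x)|^r-\mathcal D\Big(1-\frac r2\Big)-(1-\mathcal D)\Big(1-\frac r\alpha\Big)_+\Big|\le\epsilon.\tag{6}$$

By (i), the IPR $\sum_xu_k(x)^4$ of these vectors is $N^{-o(1)}$ for $\beta\le1/\alpha$. For $\beta>1/\alpha$, it is at most a negative power of $N$.

The argument of [14] explains (5) heuristically. A defect state has amplitude at least $t$ on about $t^{-\alpha}$ vertices. Its strongest coupling to $n$ randomly placed defects is therefore $(n/N)^{1/\alpha}$. On the other hand, $n$ consecutive levels span an energy of about $n/K$. The two scales agree at $n=N^{(\alpha\beta-1)/(\alpha-1)}$.

## IV. Cavity fields and defects

### A. Conventions

Constants $c,C$ may depend on the model and on fixed exponents. We write $X\lesssim Y$ for $X\le N^{o(1)}Y$, and $r'$ for the exponent conjugate to $r$. An event is *overwhelming* if its complement has probability smaller than every power of $1/N$. A subscript $W$ on a matrix denotes a principal submatrix, and $\mathcal B_n(x)$ is the subgraph induced by the ball of radius $n$ about $x$.

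We work with a uniform pairing of half-edges having the prescribed number of edges between the modules. By the usual Poisson limit for loops and double edges [15], it is simple with probability bounded away from zero. It thus suffices to prove the theorem for pairings. All estimates are uniform for parameter errors up to $2N^{2/3}$. We use two elementary facts.

*Exploration.* Suppose $n=o(N)$ pairs have been revealed. The next partner lies in either module with probability at least $c$, and is uniform among the free half-edges of its module. It belongs to a visited vertex with probability $O(n/N)$, and to a new vertex of degree $j$ with probability $jb_j/\bar c+O(N^{-1/3}+n/N)$. In particular, an explored tree of size $N^{o(1)}$ has $1+o(1)$ times its probability under the branching law.

*Concentration.* The pairing is the image of a fixed pairing under uniform permutations of the half-edges within each module. If a transposition changes a function of uniform permutations of $n$ points by at most $b$, then a deviation $t$ from the mean has probability at most $2e^{-ct^2/(nb^2)}$ [16].

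Let $H(E)=L-E\mu$. For a finite tree $T$ with prescribed ambient degrees, let $\lambda(T)$ be the largest $E$ with $H_T(E)\succeq0$. Put

$$\ell=2\lceil\ln\ln N\rceil,\quad \Omega=C_0\ell^{-2},\quad E_*=E_0+2\Omega,\quad \delta=e^{-\ell^2},\quad q=e^{-\ell^4}.$$

A radial test function shows that a $d$-regular ball of radius $n$ has $\lambda\le E_0+O(n^{-2})$. We choose $C_0$ so that $\lambda\le E_0+\Omega$ for $n=\lfloor\ell/(5\ln d)\rfloor$. This ball has $o(\ln N)$ vertices.

### B. Cavity fields

Let $W\subset V$ and $0\le E\le E_*$. For a directed edge $e=(x\to y)$ inside $W$, let $\bar e$ be its reversal. Write $e'\to e$ if $e'$ lies inside $W$, ends at $x$, and differs from $\bar e$. The ordinary cavity equation can diverge above $E_0$, so we use the smallest nonnegative solution of a capped equation:

$$\zeta_e^{-1}=\max\Big\{\theta^{-1},\,w_{d_x}(E)-\sum_{e'\to e}\zeta_{e'}\Big\}=:w_{d_x}(E)-\sum_{e'\to e}\zeta_{e'}+\chi_e.\tag{7}$$

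We have $1/\Delta\le\zeta_e\le\theta$ and $0\le\chi_e\le2\Delta\Omega$. Both quantities increase with $E$ and with $W$.

Let $B_{ee'}=\zeta_e\mathbf 1[e'\to e]$, and let $B_0$ be this matrix for $W=V$ and $E=E_0$. Comparing iterates of fixed depth and using Lemma 1 gives the entrywise bounds

$$B\le e^{o(1)}B_0,\qquad\text{and}\qquad B\ge B_0\ \text{ if }W=V,\ E\ge E_0.\tag{8}$$

For a function $f$ on $W$, define the fields $h_e=f(x)-\zeta_ef(y)$. Substitution gives the familiar linear cavity recursion [5,17] with two source terms:

$$h_e=(Bh)_e+\zeta_e\big[(H_Wf)(x)+\chi_ef(x)\big],\qquad |f(x)|\le2(|h_e|+|h_{\bar e}|).\tag{9}$$

The branch of $e$ is the tree of nonbacktracking paths from $x$ that do not start with $e$. Let $r_0=\lfloor c_1\ell\rfloor$, with $c_1$ small enough that $32\Delta r_0^2\Omega<1$ and $\Delta^{r_0}\le\ln N$. Call $e$ *thin* if, with probability greater than $1/2$, the first $r_0$ vertices of a uniform downward walk in its branch all have degree $d$. Let $S_0$ be the set of tails of thin edges.

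**The cap acts only on $S_0$.** It suffices to check this for $W=V$ and $E=E_*$. Put $y_e=\zeta_e^{-1}-\theta^{-1}$, $t=1/(4r_0)$, and $\tilde y_e=\min\{y_e,t\}$. By (2), $\tilde y_e=t$ if $d_x>d$. If $d_x=d$, then $y_e$ is at least the average of $y_{e'}/(1+\theta y_{e'})$ minus $2\Delta\Omega$. Hence $\tilde y_e$ is at least the average of $\tilde y_{e'}$ minus $t^2+2\Delta\Omega$. For an edge that is not thin, iteration gives
$$\tilde y_e\ge t/2-r_0(t^2+2\Delta\Omega)>0,$$
so $\chi_e=0$.

It follows that every induced tree $T$ satisfies

$$H_T(E)+2\Delta\Omega\,\mathbf 1_{S_0}\succeq\Omega/2\qquad(E\le E_0+\Omega+\delta).\tag{10}$$

To see this, root $T$ at a leaf, and let $e=(x\to y)$ point toward the root. Sum the inequalities $2f(x)f(y)\le f(x)^2/\zeta_e+\zeta_ef(y)^2$ and use (7) at $E_*$. At the root, apply (7) to an edge leaving $T$. The same argument with $\zeta_e=\theta$ gives $\lambda(T)\ge E_0$ for every finite tree.

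Join two points of $S_0$ if their distance is at most $\ell^5$, and call the resulting components *clusters*. Appendix B proves the following.

**Lemma 2.** *There is $c_0\in(0,1)$, depending only on $(b_j)$, with the following property. Let $R=\lceil(\ln N)^{1-c_0/4}\rceil$, and let $Z$ be the set of $x$ for which $\mathcal B_{2R}(x)$ is not a tree. Then $\mathbb E|Z|\le\Delta^{5R}$, and the following events are overwhelming.*

*(a) $|S_0\cup Z|\le N\exp[-(\ln N)^{c_0}/2]$.*

*(b) Every induced subgraph with $n\le qN$ vertices and no cycle shorter than $R$ has at most $(1+\ell^{-3})n$ edges.*

*(c) If $x\in S_0$ and $\mathcal B_R(x)$ is a tree, then the cluster of $x$ has at most $\ln^5N$ points, all within distance $R/4$ of $x$.*

*(d) Fix $s\ge1$ with $s\ne\alpha$. If the ball of radius $R$ about the tail of $e$ is a tree and $n\le\ell^2$, then row $e$ and column $e$ of $B_0^n$ have $s$-norm at most $e^{-cn+o(\ell^2)}$ when $s>\alpha$, and at least $e^{cn-o(\ell^2)}$ when $s<\alpha$.*

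We take $a_0=c_0/4$. Then $\sigma^{-CR}=N^{o(1)}$ and $\sigma e^{\ell^C}\to0$ for every fixed $C$.

### C. Defects

Let $\mathcal T$ consist of a root of degree $d$ joined to $d$ independent random branches, cut at distance $R$. Let $E_1$ be the least $E$ for which
$$\mathbb P(\lambda(\mathcal T)\le E)\ge\Delta^{5R}K/N.$$
The regular ball used to define $\Omega$ has probability $N^{-o(1)}$, so $E_0\le E_1\le E_0+\Omega$.

Let $S_1$ be the set of vertices $y$ with the following property: $\mathcal B_R(y)$ is a tree, and keeping some $d$ of its branches, with the degree of $y$ lowered to $d$, gives a tree with $\lambda<E_1$. The *defect set* $S$ consists of $Z$ and all vertices within distance $R$ of $S_1$. Whether $x\in S$ is determined by $\mathcal B_{2R}(x)$ and its degrees. We have

$$\mathbb E|S|\lesssim K,\qquad \mathbb P(\lambda_K\le E_1)\to1.\tag{11}$$

The first statement follows from the minimality of $E_1$. For the second, successively explore $\lfloor N\Delta^{-4R}\rfloor$ balls of radius $R+1$ about unvisited vertices of degree $d$. With conditional probability at least $\Delta^{5R}K/(2N)$, each is a fresh tree whose inner ball of radius $R$ has $\lambda\le E_1$. With probability tending to one there are at least $K$ successes, and the min-max principle applies because $M\succeq\mu$.

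By concentration, $|S|\le N^{1-c}$ with overwhelming probability. Put $V'=V\setminus S$.

**Lemma 3.** *Assume Lemma 2(c). If a cluster $Q$ meets $V'$, then its $\ell^5/2$-neighborhood $\mathcal C$ is a tree with $\lambda(\mathcal C)>E_1+\delta$.*

*Proof.* Take $x\in Q\cap V'$. Then $\mathcal C$ is a subtree of $\mathcal B_{R/3}(x)$, and $\mathcal C\cap S_0=Q$. Suppose that $\lambda=\lambda(\mathcal C)\le E_1+\delta$, and let $\phi>0$ be a unit null vector of $H_{\mathcal C}(\lambda)$. By (10), $\|\mathbf 1_Q\phi\|_2\ge c$, so $\phi(y_0)\ge e^{-C\ell}$ for some $y_0\in Q$.

Since $|Q|\le\ln^5N$, some branch pointing away from $y_0$ and starting within distance $C\ell$ contains no point of $Q$ inside $\mathcal C$. Its root is not in $S_0$, so it contains a vertex $y$ of degree $j>d$ within $r_0$ further steps. Neighboring values of $\phi$ have ratio at most $\Delta$, whence $\phi(y)\ge e^{-C\ell}$.

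No cap acts in this branch. Induction from its leaves therefore gives $\phi(v)\le\zeta_{v\to y}(E_*)\phi(y)\le\theta\phi(y)$ for each child $v$ of $y$.

Delete $j-d$ children of $y$ together with their descendants, and lower the degree of $y$ to $d$. The restriction of $\phi$ still solves the equation at every vertex except $y$. By (2), the residual at $y$ is at most
$$[w_d(\lambda)-w_j(\lambda)+(j-d)\theta]\phi(y)\le-\kappa\phi(y)/2.$$
The pruned tree thus has energy at most $\lambda-e^{-C\ell}<E_1$. Hence $y\in S_1$, which contradicts $x\notin S$. ∎

## V. The Laplacian away from the defects

We show that, apart from a few directions, the Laplacian on $V'$ can be inverted in $r$-norm for $\alpha<r<\alpha'$. The first step concerns small sets. It combines an orientation argument, as in [18], with the decomposition of paths familiar from Haagerup's inequality [19].

**Lemma 4.** *Fix $\alpha<r<\alpha'$. With overwhelming probability, $\|H_W(E)^{-1}\|_{r\to r}\le e^{C\ell^2}$ for all $0\le E\le E_1+\delta/2$ and all $W\subset V'$ with $|W|\le qN$.*

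*Proof.* The matrix is symmetric, so we may assume $r\le2$. Let $g=H_Wf$.

By Lemma 2(b) and Hall's theorem, there is a fractional matching of the edges of $W$ to their endpoints that gives each edge total weight $1/(1+\ell^{-3})$. It is a mixture of integral matchings. We thus obtain a random subgraph $F$, oriented so that every vertex has at most one parent, which contains each edge with probability at least $1-\ell^{-3}$. A path of $\ell^2+1$ edges survives with probability at least $1/2$. Writing $B_F$ for the restriction of $B$ to $F$, we get $B^{\ell^2}\le2\,\mathbb E B_F^{\ell^2}$ entrywise.

A nonbacktracking path in $F$ first goes up and then goes down. Let $B_\uparrow$ and $B_\downarrow$ be the restrictions to upward and downward edges. Each column of $B_\uparrow^n$ has at most one nonzero entry, so its norm is the largest $r'$-norm of a row. Each row of $B_\downarrow^n$ has at most one nonzero entry, so its norm is the largest $r$-norm of a column. Both $r$ and $r'$ exceed $\alpha$. Summing over the turning point and using (8) and Lemma 2(d) gives $\|B^{\ell^2}\|_{r\to r}\le1/2$. Iterating (9), we find

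$$\|f\|_r\le e^{C\ell^2}\big(\|g\|_r+\|\mathbf 1_{S_0}f\|_r\big).\tag{12}$$

At isolated vertices of $W$ we have simply used $f=g/w_{d_x}$.

Now let $Q$ be a cluster meeting $W$, with neighborhood $\mathcal C$, and put $J=H_{\mathcal C\cap W}(E)$. Then $Jf=g+b$ on $\mathcal C\cap W$, where the boundary term $b$ is supported at distance $\ell^5/2$ from $Q$. Lemma 3 gives $J\succeq\delta/2$, and (10) gives $J+\mathbf 1_Q\succeq\Omega/2$. The first $\ell^5/2$ terms of the Neumann series for $(J+\mathbf 1_Q)^{-1}$ do not connect the boundary to $Q$. Hence
$$\|\mathbf 1_Q(J+\mathbf 1_Q)^{-1}b\|_2\le e^{-c\ell^3}\|b\|_2.$$
Since $J^{-1}=(1+J^{-1}\mathbf 1_Q)(J+\mathbf 1_Q)^{-1}$ and $r\le2$,
$$\|\mathbf 1_Qf\|_r\le C|Q|\delta^{-1}\big(\|\mathbf 1_{\mathcal C}g\|_r+e^{-c\ell^3}\|b\|_r\big).$$
The neighborhoods are disjoint. Summing $r$th powers gives $\|\mathbf 1_{S_0}f\|_r\le e^{C\ell^2}(\|g\|_r+e^{-c\ell^3}\|f\|_r)$, and the last term is absorbed in (12). ∎

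For any $f$ on $V'$, take $W$ to be the positions of its $\lfloor qN\rfloor$ largest entries. The other entries are at most $\|f\|_2/\sqrt{qN}$, so

$$\|f\|_r\le e^{\ell^4}\big(\|H_{V'}(E)f\|_r+N^{1/r-1/2}\|f\|_2\big).\tag{13}$$

Low eigenvectors on $V'$ are therefore flat. They are also few, as the next lemma states. It plays the role of Friedman's theorem [20] and is proved in Appendix C.

**Lemma 5.** *With overwhelming probability, the problem $L_{V'}f=E\mu_{V'}f$ has at most $N^{o(1)}$ eigenvalues in $[0,E_1+\delta/2]$.*

Let $P$ be the spectral projection of $\mathcal L_{V'}$ onto $[0,E_1+\delta/4]$, extended by zero on $S$.

**Proposition 6.** *Fix $\alpha<r<\alpha'$. On an overwhelming event for the graph, the following holds for all $\omega$ and all complex $z$ within distance $\sigma$ of $[0,E_1]$. The rank of $P$ is $N^{o(1)}$. Unit eigenvectors $\phi$ of $\mathcal L_{V'}$ in its range satisfy $\|\phi\|_r\lesssim N^{1/r-1/2}$. Moreover, $\|(\mathcal L_{V'}-z)^{-1}(1-P)\|_{r\to r}\lesssim1$, and hence every $f$ on $V$ satisfies*

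$$\|f\|_r\lesssim\|(\mathcal L-z)f\|_r+\|\mathbf 1_Sf\|_r+N^{1/r-1/2}\|Pf\|_2.\tag{14}$$

*Proof.* The noise moves eigenvalues by $O(\sigma)=o(\delta)$, so Lemma 5 bounds the rank. We have $M^{1/2}(\mathcal L-z)M^{1/2}=H(E)+O(\sigma+|z-E|)$ with a diagonal error. Thus (13) also holds for $\mathcal L_{V'}-z$, up to a constant. This proves the bound on $\phi$, which in turn gives $\|P\|_{r\to r}\lesssim1$.

For $r\ge2$ and $f=(\mathcal L_{V'}-z)^{-1}(1-P)g$, we have
$$\|f\|_2\le C\delta^{-1}\|g\|_2\lesssim N^{1/2-1/r}\|g\|_r.$$
Then (13) gives $\|f\|_r\lesssim\|g\|_r$. Transposition covers $r<2$. ∎

By interlacing, $\mathcal L$ has at most $|S|+N^{o(1)}$ eigenvalues below $E_1+\delta/4$. Lemmas 3–5 also apply with $E_1$ replaced by $E_0$, in which case $S=Z$. With probability tending to one, only $N^{o(1)}$ eigenvalues therefore lie below $E_0$.

We say that a property holds for *most* $k$ if, for some $c>0$ and with probability tending to one, it fails for at most $KN^{-c}$ indices $k\le K$. Since $\sum_k(\|Pu_k\|_2^2+\|\mathbf 1_Zu_k\|_2^2)=\operatorname{rank}P+|Z|$, most $k$ satisfy

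$$E_0\le\lambda_k\le E_1,\qquad \|Pu_k\|_2+\|\mathbf 1_Zu_k\|_2\le N^{-c}.\tag{15}$$

## VI. Lower bound on the tails of eigenvectors

For $s<\alpha$ the situation is reversed: the $s$-norm of an approximate eigenvector cannot be dominated by a small set. Let $t(f)$ be the $\lceil q^2N\rceil$th largest of the numbers $|f(x)|$.

**Lemma 7.** *Fix $1<s<\alpha$. With overwhelming probability, for all $E_0\le E\le E_*$ and all real $f$ vanishing on $Z$,*
$$\|f\|_s\lesssim\|(\mathcal L-E)f\|_s+N^{1/s}t(f).$$

*Proof.* We prove the bound for $g=H(E)f$ with constant $e^{\ell^3}$. It then transfers to $\mathcal L$ as in Proposition 6.

Choose $t$ to maximize $t^s|\mathcal A|$, where $\mathcal A=\{|f|\ge t\}$, and normalize $t=1$. Then $\|f\|_s^s\le2|\mathcal A|\ln N$. If $|\mathcal A|\ge q^2N$, we are done. We therefore assume $|\mathcal A|<q^2N$ and $\|g\|_s\le e^{-\ell^3}\|f\|_s$, and derive a contradiction.

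*Disjoint branches.* Take the subgraph induced by the $\ell^2$-neighborhood of $\mathcal A$, and repeatedly delete leaves that are not in $\mathcal A$. Let the remaining graph have $n$ vertices and $n+m$ edges. Lemma 2(b) gives $m\le\ell^{-3}n$.

Its breadth-first forest from $\mathcal A$ omits $m+|\mathcal A|$ edges, and each leaf of the forest outside $\mathcal A$ lies on an omitted edge. Thus $n\le|\mathcal A|+2\ell^2(m+|\mathcal A|)$, which gives $n\le6\ell^2|\mathcal A|$ and $m\le|\mathcal A|/4$. Vertices outside $\mathcal A$ have remaining degree at least two, so the remaining degrees satisfy
$$\sum_{x\in\mathcal A}(\deg x-2)\le2m\le|\mathcal A|/2.$$
At least $|\mathcal A|/6$ points of $\mathcal A$ have therefore lost a neighbor. Each has lost a complete branch of depth $\ell^2$, and these branches are disjoint. By averaging, one such branch $T$ satisfies
$$\sum_T|f|^s\le C\ln N,\qquad \max_T|g|\le e^{-\ell^3/2}.$$

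*Avoiding $S_0$.* For a downward edge $(x\to y)$, put $\nu=\max\{|f(x)|,|f(y)|\}$. The edge entering $T$ has $\nu\ge1$. As long as $\nu\ge e^{-C\ell}$, the equation at $y$ shows that $y$ or one of its children has $|f|\ge\nu/(3\Delta)$. That vertex has at least two child branches, and we move into the one with the fewest points of $S_0$.

By Lemma 2(c), $O(\ell)$ such moves lead to a branch $T'$ free of $S_0$. Its depth is at least $\ell^2/2$, and its entering edge $e_0$ has $\nu\ge e^{-C\ell}$.

*Growth.* Consider an upward edge with tail in the first $\ell^2/4$ generations of $T'$. Iterate (9) $\lfloor\ell^2/5\rfloor$ times and use Lemma 2(d) with exponent two. This bounds its field by $e^{-c\ell^2}$. In particular $h_{\bar e_0}$ is negligible, so $|h_{e_0}|\ge e^{-C\ell}$.

For a downward edge $e$ at depth $n=\lfloor c'\ell^2\rfloor$, (9) now gives
$$h_e=(B^n)_{ee_0}h_{e_0}+O(e^{-c\ell^2}).$$
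Since $(B^n)_{ee_0}\ge\Delta^{-n}$, the first term dominates when $c'$ is small. By (8) and Lemma 2(d), these edges satisfy $\sum_e|h_e|^s\ge e^{c''\ell^2}$. This contradicts the bound on $\sum_T|f|^s$. ∎

## VII. Averages over the weights and over the position of a defect

Let $N^{-1}\le\eta\le N^{-c}$. Cover $[E_0,E_1]$ by at most $1/\eta$ consecutive *windows* $I$ of length $\eta$, starting at $E_0$. For $E\in I$ and $z=E+i\eta$, put
$$G=(L-zM)^{-1},\qquad X_x=\|Ge_x\|_2,\qquad F_I(x)^2=\sum_{\lambda_k\in I}u_k(x)^2,$$
where $e_x$ is a coordinate vector. We have $\|G\|\le1/\eta$ and $\operatorname{Im}G=\eta G^*MG$. Together with the spectral decomposition, this gives

$$F_I(x)^2\le C\eta^2X_x^2,\qquad \eta X_x^2\le|G_{xx}|.\tag{16}$$

### A. Average over the weights

Part (a) of the next lemma is a version of the standard fractional moment bound [21].

**Lemma 8.** *Fix the graph.*

*(a) For $1\le s\le2$, the average of $|G_{xy}|^s$ over $\omega_x$ and $\omega_y$ alone is $\lesssim\eta^{1-s}$. The case $x=y$ is included.*

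*(b) For every $\epsilon>0$ there is $c>0$ such that $\mathbb P(X_x<N^{-\epsilon}X_y)\le N^{-c}$ whenever $\operatorname{dist}(x,y)\le3R$.*

*Proof.* Let $\Phi$ be a polynomial that is affine in each of $n$ weights, and let $\Phi_{\rm top}$ be the coefficient of their product. Integrating one variable at a time gives

$$\mathbb E|\Phi_{\rm top}/\Phi|^t\le\big[C/((1-t)\sigma)\big]^n\qquad(0<t<1).\tag{17}$$

For $\Phi=\det(L-zM)$ and the weights in $W$, Jacobi's identity gives $\Phi_{\rm top}/\Phi=(-z)^{|W|}\det G_W$. Since $|z|\ge E_0$, the bound (17) holds for $\mathbb E|\det G_W|^t$.

For $x\ne y$ we have $G_{xy}^2=G_{xx}G_{yy}-\det G_{\{x,y\}}$. Taking $t=1-1/\ln N$ gives $\mathbb E|G_{xy}|^t\lesssim1$. Part (a) follows from $|G_{xy}|\le1/\eta$.

For (b), assume $x\ne y$. We first show that $\mathbb E|G_{xy}|^{-1/4}\lesssim1$. Take a geodesic from $x$ to $y$. Let $W$ be its outer vertex boundary, and let $W'$ be the union of the geodesic and $W$. As a polynomial in the weights of $W$, the cofactor $G_{xy}\det(L-zM)$ has top coefficient of modulus at least $|z|^{|W|}|\det(L-zM)_{V\setminus W'}|$. Since $|W'|\le CR$, (17) gives
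$$\mathbb E|\det G_{W'}/G_{xy}|^{1/2}\lesssim1.$$

Let $\Gamma$ be the inverse of $(L-zM)_{V\setminus W'}$, restricted to the outer boundary of $W'$, and let $s_i$ be its singular values. The Schur complement formula gives the first inequality in
$$|\det G_{W'}|^{-1}\le C^R\prod_i(1+s_i^2)^{1/2}\le C^R|\det(1-i\Gamma)|.$$
The second holds because $(1-i\Gamma)^*(1-i\Gamma)=1+\Gamma^*\Gamma+2\operatorname{Im}\Gamma$ and $\operatorname{Im}\Gamma\succeq0$. Expanding the last determinant in principal minors and using (17) gives $\mathbb E|\det G_{W'}|^{-1/2}\lesssim1$. The negative moment of $G_{xy}$ follows by the Cauchy–Schwarz inequality.

Now resample $\omega_y$, and mark the new quantities with a prime. The resolvent identity gives
$$G'e_x-Ge_x=z(\omega_y'-\omega_y)G'_{xy}\,Ge_y=z(\omega_y'-\omega_y)G_{xy}\,G'e_y.$$
If the event in (b) holds for both samples, then $|\omega_y'-\omega_y|\min\{|G_{xy}|,|G'_{xy}|\}\le CN^{-\epsilon}$. This has probability at most $N^{-c}$. By Jensen's inequality, the square of the probability in (b) is at most the probability that the event holds for both samples. ∎

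### B. Removing the neighborhood of a vertex

The following operation is a variant of local resampling [22]. Explore breadth first from $x$ until $\mathcal B_{2R}(x)$ is complete and the explored set $U$ has even total degree. With overwhelming probability, the parity condition adds at most $\ln^2N$ vertices, and we restrict to this event.

Condition on $U$ and on all pairs inside it. This determines whether $x\in S$. Group the half-edges leaving $U$ into couples by a fixed rule. Delete $U$, and join the two outside partners of each couple. Call the resulting graph $\mathcal G^0$.

Condition also on the modules of these partners. The original pairing is then equivalent to $\mathcal G^0$ together with a list of distinct oriented edges of $\mathcal G^0$ having prescribed modules at their ends. The number of possible lists does not depend on $\mathcal G^0$. Therefore **$\mathcal G^0$ follows our model with parameters changed by $N^{o(1)}$, and the list is uniform given $\mathcal G^0$.**

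Let $\partial U$ be the set of outside neighbors of $U$, and put $\bar U=U\cup\partial U$. Give $\mathcal G^0$ fresh independent weights on $\partial U$ and the old weights elsewhere. Let $G^0$ be its resolvent, extended by the identity on $U$, and put $X_v^0=\|G^0e_v\|_2$.

Given the graph, $G^0$ is independent of the original weights on $\bar U$. The inverses of $G$ and $G^0$ differ by a bounded matrix supported on $\bar U\times\bar U$. Hence, for $y\in\bar U$,

$$X_y\le C\sum_{u,v\in\bar U}(1+|G_{yu}|)X^0_v,\qquad X_y^0\le C\sum_{u,v\in\bar U}(1+|G^0_{yu}|)X_v.\tag{18}$$

## VIII. Upper bound on the dimension

**Proposition 9.** *For every $\epsilon>0$, most $k$ satisfy*

$$\|u_k\|_\alpha^\alpha\le N^{\mathcal D(1-\alpha/2)+\epsilon}.\tag{19}$$

*Proof.* Fix $\alpha<s<2$ and $0<\epsilon<\min\{\beta,1-\beta\}$. Choose
$$\eta=\max\{N^{-1},(KN^{\epsilon-1})^{1/(s-1)}\},$$
so that $(K/N)\eta^{1-s}\le N^{-\epsilon}$.

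*A closed inequality for a moment.* This step is a finite-size form of the stability criterion of [23]. With integrals taken over the union of the windows, put
$$\mathcal M=\mathbb E\int\sum_{x\in V}X_x^s\,dE,\qquad \mathcal M_S=\mathbb E\int\sum_{x\in S}X_x^s\,dE.$$
Apply (14) to $(\mathcal L-z)^{-1}\xi$, where $\xi$ is a standard complex Gaussian vector, and average the $s$th power over $\xi$. This gives
$$\sum_xX_x^s\lesssim N+\sum_{x\in S}X_x^s+N^{1-s/2}\|P(\mathcal L-z)^{-1}\|_{\rm HS}^s.$$
The squared Hilbert–Schmidt norm has integral $\pi\operatorname{rank}P/\eta\lesssim N$ over the real line. Exceptional graphs contribute $o(1)$, because $X_x\le N$. Thus $\mathcal M\lesssim N+\mathcal M_S$.

For $x\in S$, use the first inequality in (18). Averaging over $\omega_x$ and $\omega_u$ produces a factor $\eta^{1-s}$ and does not affect $X^0_v$. Each edge in the list is uniform among at least $cN$ edges of $\mathcal G^0$. By (11),
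$$\mathcal M_S\lesssim K\eta^{1-s}(1+\mathcal M^+/N),$$
where $\mathcal M^+$ is the largest value of $\mathcal M$ when the parameters are changed by at most $\sqrt N$.

Let $m_j$ be the largest value of $\mathcal M/N$ for parameter errors up to $N^{2/3}+j\sqrt N$. We have shown that $m_j\le N^{o(1)}+m_{j+1}/2$, uniformly for $j\le\ln^2N$. Since $m_j\le CN^2$, iteration gives $m_1\lesssim1$. Hence $\mathcal M_S\lesssim K\eta^{1-s}$, and (16) yields

$$\mathbb E\sum_I\sum_{x\in S}F_I(x)^s\lesssim K.\tag{20}$$

*Eigenvalues in a window.* We use the rank-one argument of [24]. Let $n_I$ be the number of eigenvalues in $I$. Fix a graph satisfying Proposition 6 and $|S|\lesssim K$, so that $\sum_In_I\lesssim K$. Applying (14) with $r=2$ to each eigenvector gives
$$\sum_In_I^2\lesssim K+\sum_I\sum_{x\in S}n_IF_I(x)^2.$$
Changing $\omega_x$ changes each matrix $L-EM$ by rank one, and hence changes $n_I$ by at most two. By (16) and Lemma 8(a), the average of $F_I(x)^2$ over $\omega_x$ is $\lesssim\eta$. Therefore

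$$\mathbb E_\omega\sum_In_I^2\lesssim K(1+K\eta).\tag{21}$$

This bound holds for every window length allowed in Sec. VII.

*Individual eigenvectors.* By (21), most eigenvalues lie in windows with $n_I\le N^\epsilon(1+K\eta)$. Hölder's inequality gives $\sum_{\lambda_k\in I}|u_k(x)|^s\le n_I^{1-s/2}F_I(x)^s$. By (20) and Markov's inequality, most $k$ thus satisfy
$$\|\mathbf 1_Su_k\|_s^s\le N^{2\epsilon}(1+K\eta)^{1-s/2}.$$

It remains to control the last term of (14). If $\phi$ is a unit eigenvector of $\mathcal L_{V'}$ in the range of $P$, with eigenvalue $\nu$, then
$$|\nu-\lambda_k|\,|\langle\phi,u_k\rangle|=|\langle\phi,\mathcal L\mathbf 1_Su_k\rangle|\lesssim N^{1/2-1/s}\|\mathbf 1_Su_k\|_s.$$
Apply (21) with window length $N^{-\epsilon}$. With probability tending to one, each such window contains $\lesssim KN^{-\epsilon/2}$ eigenvalues. Most $\lambda_k$ are therefore at distance at least $N^{-\epsilon}$ from all $N^{o(1)}$ values $\nu$. For these $k$, (14) gives
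$$\|u_k\|_s^s\le N^{5\epsilon}(1+K\eta)^{1-s/2}.$$

As $s\downarrow\alpha$ and $\epsilon\downarrow0$, the exponent of $1+K\eta$ tends to $\mathcal D$. Since $\|u_k\|_\alpha\le CN^{1/\alpha-1/s}\|u_k\|_s$, the proposition follows. ∎

## IX. Lower bound on the dimension

Call a unit vector *$\tau$-spread* if its entries with $u(x)^2>N^{-\tau}$ have total squared modulus at most $N^{-c}$. Call $\tau$ *admissible* if, for some $c>0$, most $u_k$ are $\tau$-spread. The value $\tau=0$ is admissible.

The lower bound comes from a feedback. Spread eigenvectors have larger tails, and larger tails force the states of the other defects to spread further.

**Proposition 10.** *Let $\beta>1/\alpha$. If $\tau\ge0$ is admissible, then so is every number smaller than*

$$\Psi(\tau)=2\beta-\frac2\alpha+\Big(\frac2\alpha-1\Big)\tau.\tag{22}$$

*Proof.* Fix a small $\epsilon>0$, take $\eta=N^\epsilon/K$, and fix one energy $E$ in each window. Put $n=\Delta^{6R}=N^{o(1)}$. With probability tending to one, $|\bar U|+|Z|<n$ for every starting vertex $x$. Call a window *rich* if it contains at least $n$ eigenvectors that are $\tau$-spread. There are at most $KN^{-\epsilon}$ windows, so most $\lambda_k$ lie in rich windows.

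*A rich window survives the removal of a defect.* Let $I$ be rich, and let $x$ be any vertex. Some unit combination $f$ of $n$ spread eigenvectors in $I$ vanishes on $\bar U\cup Z$. It is the sum of a vector of norm $o(1)$ and a vector with entries at most $\sqrt n\,N^{-\tau/2}$. Hence, for $s$ slightly below $\alpha$,
$$\|f\|_s^s\gtrsim N^{\tau(1-s/2)},\qquad \|(\mathcal L-E)f\|_s\le CN^{1/s-1/2}\eta\le N^{-1/3}.$$
Taking $s$ close enough to $\alpha$, Lemma 7 gives
$$t(f)\ge t_0:=N^{-1/\alpha+\tau(1/\alpha-1/2)-\epsilon}.$$

The vector $M^{-1/2}f$ vanishes on $\bar U$, so the inverses of $G$ and $G^0$ act identically on it. It follows that $|f(y)|\le C\eta X_y^0$ for all $y$. Thus the event
$$\mathcal F=\{X_y^0\ge ct_0/\eta\text{ for at least }q^2N\text{ vertices }y\notin U\}$$
holds. This event depends only on the weighted graph $\mathcal G^0$.

*The defect couples to these tails.* Condition on $U$ and its inner pairs, with $x\in S\setminus Z$. There are at least $2^R$ couples. With overwhelming probability, each combination of end modules occurs in a positive fraction of them. The list of edges is uniform, and $q^22^R$ exceeds every power of $\ln N$. Hence, with overwhelming probability, $\mathcal F$ implies that some $y\in\partial U$ has $X_y^0\ge ct_0/\eta$.

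By Lemma 8 and a union bound, the following three statements hold except with probability $N^{-c}$:

- All entries of $G^0_{\bar U}$ have modulus at most $N^\epsilon$.
- $X_x\ge N^{-\epsilon}X_v$ for all $v\in\bar U$.
- $|G_{xx}|\le N^\epsilon$.

Put $Y_x=X_x/|G_{xx}|$ and $y_0=N^{-4\epsilon}t_0/\eta$. The second inequality in (18) shows that $\mathcal F\cap\{Y_x<y_0\}$ has conditional probability at most $N^{-c}$.

This event does not depend on $\omega_x$, because $Ge_x/G_{xx}$ does not. We may therefore average $F_I(x)^2$ over $\omega_x$ separately. By (16) and Lemma 8(a),
$$\mathbb E\sum_I\sum_{x\in S\setminus Z}F_I(x)^2\,\mathbf 1[\mathcal F,\ Y_x<y_0]\lesssim KN^{-c}.$$

If instead $Y_x\ge y_0$, then (16) gives $\eta X_x\le1/y_0$, and so
$$F_I(x)^2\le Cy_0^{-2}=CN^{12\epsilon-\Psi(\tau)}.$$
Put $\tau'=\Psi(\tau)-13\epsilon$. Combining the last two bounds with (15), we find that most $k$ admit a decomposition with disjoint supports,
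$$\mathbf 1_Su_k=f_1+f_2,\qquad \|f_1\|_2\le N^{-c},\qquad \|f_2\|_\infty^2\le N^{-\tau'}.$$

*Extension to all vertices.* The eigenvalue equation gives
$$u_k=Pu_k+\big[1-(\mathcal L_{V'}-\lambda_k)^{-1}(1-P)\mathbf 1_{V'}\mathcal L\big](f_1+f_2).$$
Fix $2<r<\alpha'$. By Proposition 6, the bracket has norm $N^{o(1)}$ for the exponents $2$ and $r$. Hence $u_k=v_1+v_2$, with $\|v_1\|_2\le N^{-c}$ and $\|v_2\|_r^r\lesssim N^{-\tau'(r/2-1)}$.

At every vertex, $|u_k|\le2\max\{|v_1|,|v_2|\}$. The entries with $u_k(x)^2>N^{\epsilon-\tau'}$ therefore have total squared modulus $\lesssim N^{-2c}+N^{-\epsilon(r/2-1)}$. So $\Psi(\tau)-14\epsilon$ is admissible. ∎

*Proof of the Theorem.* For $\beta>1/\alpha$, the map $\Psi$ has slope in $(0,1)$ and fixed point $\mathcal D$. Finitely many applications of Proposition 10 make any given $\tau<\mathcal D$ admissible. This controls the entries above the range in (i). For $\mathcal D=0$ there are no such entries.

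The entries below that range have total squared modulus at most $N^{-(\mathcal D+\epsilon)(1-\alpha/2)}\|u_k\|_\alpha^\alpha$. This is at most $N^{-c}$ by (19), applied with a smaller $\epsilon$. Part (i) follows.

The upper bounds in (ii) follow from (19) and Hölder's inequality. For $r\ge\alpha$ we interpolate with $\|u_k\|_2=1$, and for $r<\alpha$ we use $|V|\le2N$. For $r\ge\alpha$, the lower bound follows from (i).

For $r<\alpha$, apply Lemma 7 to $\mathbf 1_{V\setminus Z}u_k$, with $s$ close to $\alpha$. By (15), the residual is at most $N^{-c}$, while (i) bounds the $s$-norm from below. Thus at least $q^2N=N^{1-o(1)}$ entries exceed $N^{-1/\alpha+\mathcal D(1/\alpha-1/2)-\epsilon/4}$ in modulus. Their $r$th powers give the remaining lower bound. ∎

## X. Summary

We have determined where the localization caused by degree fluctuation ends, for both Laplacians, in two-block random graphs with bounded, nonconstant degrees of at least three and vanishing noise in the vertex weights. Most eigenvectors up to the index $N^{1/\alpha}$ occupy $N^{o(1)}$ vertices. Beyond this index the defects hybridize, and the dimension is given by (5). For $\beta<1$, the exponent in (6) has a kink at $r=\alpha$, so the extended eigenvectors are multifractal.

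The threshold is independent of the module sizes and of the strength of the block structure. It is set by the condition $\rho(\alpha)=1$ alone. This places a limit on the picture of isolated defects used in [3], which cannot describe most eigenvectors with index $N^\beta$ when $1/\alpha<\beta<1$.

We expect the theorem to hold without noise, but we have not proved this. The moments of order $r>2$ in the extended phase also remain open, as do degree distributions such as the Poisson distribution that fall outside our assumptions.

## Appendix A: The exponent α

We prove Lemma 1. By (2), the recursion (3) is monotone and maps values in $[0,\theta]$ into $[1/\Delta,\theta]$. Put $g(\zeta)=1+(\theta-\zeta)/\kappa$. If $\zeta$ is computed from the values $\zeta_i$ at the children, then

$$\theta\zeta\sum_ig(\zeta_i)=\frac\zeta\theta+\frac{\theta-\zeta}\kappa\le g(\zeta).\tag{A1}$$

Let $\overline\zeta$ and $\underline\zeta$ arise from the boundary values $\theta$ and $0$. Let $t'$ be the value of $(\overline\zeta-\underline\zeta)/g(\overline\zeta)$ at a vertex, and let $t$ be its maximum over the children. Since $\overline\zeta-\underline\zeta=\overline\zeta\,\underline\zeta\sum_i(\overline\zeta_i-\underline\zeta_i)$, (A1) gives
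$$t'\le t\,\underline\zeta/\theta\le t(1-t').$$
Thus $1/t'\ge1+1/t$. This proves the $O(1/n)$ bound and uniqueness.

Let $\overline m_n$ and $\underline m_n$ be the expectations in (4), computed with these two boundary values at depth $n$. The first sequence is submultiplicative and the second is supermultiplicative. Their ratio is at most $\prod_{j\le n}(1+C/j)$, which is polynomial in $n$. Hence the limit exists, and $\underline m_n\le\rho^n\le\overline m_n$. Continuity and strict monotonicity follow from $1/\Delta\le\zeta\le\theta<1$.

The recursion also gives
$$\zeta\sum_i(1-\zeta_i)=1-\zeta+E_0\mu(d_v)\zeta\ge(1+c)(1-\zeta).$$
Iterating this inequality shows that $\rho(1)>1$.

Finally, put $\Sigma_n=\sum_{|v|=n}\Pi_v^2g(\zeta_v)$. By (A1),
$$\Sigma_{n+1}\le\sum_{|v|=n}\Pi_v^2g(\zeta_v)\,\zeta_v/\theta,$$
and $\zeta_v/\theta\le1/(1+\theta\kappa)$ whenever $d_v>d$. Resampling the subtree at $v$ changes $\zeta$ at its $j$th ancestor by at most $\theta^{2j}$, so it changes $\Pi_v$ by a bounded factor. Vertices with $d_v>d$ therefore carry a fixed positive fraction of $\mathbb E\Sigma_n$. Thus $\mathbb E\Sigma_{n+1}\le(1-c)\mathbb E\Sigma_n$, and $\rho(2)<1$. ∎

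## Appendix B: Typical structure of the graph

We prove Lemma 2. The bound on $\mathbb E|Z|$ follows directly from exploration.

**(a)** In a random branch, let $\varphi_n$ be the probability that the first $n$ vertices of the downward walk have degree $d$. The ratio $\varphi_{j+1}/\varphi_j$ is the fraction of degree-$d$ vertices among $(d-1)^j\varphi_j$ independent vertices. If $\varphi_n\ge1/4$, this ratio is $1-O(1/n)$ for some $j\in[n/2,n)$. Since the degrees are not constant, Hoeffding's inequality gives, for large $n$,
$$\mathbb P(\varphi_n\ge1/4)\le n\exp(-c2^{n/2}).$$
Choose $c_0$ so that this is at most $\exp[-(\ln N)^{c_0}]$ for $n=r_0-2$. Exploration and concentration now give (a).

**(b)** A violating subgraph contains a cycle, so $n\ge R$. For $n\le qN$, the expected number of violating sets of size $n$ is at most
$$\binom{|V|}{n}2^{\Delta n}(Cn/N)^{(1+\ell^{-3})n}\le(n/N)^{n/(2\ell^3)}.$$
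The sum over $R\le n\le qN$ is smaller than every power of $1/N$.

**(c)** Put $j=\lceil(\ln N)^{1-c_0/2}\rceil$. Take a maximal $3r_0$-separated subset of the cluster that contains $x$. It is connected by steps of length at most $2\ell^5$. If it has fewer than $j$ points, both conclusions follow. Otherwise it contains a connected set of $j$ points including $x$, all within distance $R/4$ of $x$.

Root the ball at $x$. The first two steps of the walk from a thin edge both go toward $x$ with probability at most $1/4$. Each of the $j$ points therefore has a vertex at distance two whose descendant tree satisfies $\varphi_{r_0-2}\ge1/4$.

For fixed addresses in the tree, these $j$ events depend on disjoint sets of degrees. There are at most $e^{C\ell^5j}$ choices of addresses. The total probability is at most $CN\exp[C\ell^5j-j(\ln N)^{c_0}]$, as required.

**(d)** At $E_0$, the quantity $\psi(x)=\zeta_e^{-1}-\zeta_{\bar e}$ depends only on the tail $x$ of $e$, and it is bounded above and away from zero. For $e=(x\to y)$ we have $\zeta_e\psi(x)=\zeta_{\bar e}\psi(y)$. Reversing a path thus changes its weight by a bounded factor, and it suffices to treat rows. The entries of a row are the numbers $\Pi_v$ in the branch of $e$.

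By monotonicity of norms, we may take $s$ so close to $\alpha$ that $\rho(s)>\theta^s$. Divide the generations into blocks of a large fixed length $b$. If $s>\alpha$, use the boundary value $\theta$ at the bottom of each block and put $m=\overline m_b$. If $s<\alpha$, use $0$ and put $m=\underline m_b$. Choose $b$ so that $m/2\ge\theta^{sb}$, and so that $2m<1$ in the first case and $m/2>1$ in the second.

Omit the factors from the first $\lceil\ell^{3/2}\rceil$ generations, at a cost $e^{o(\ell^2)}$. The sum of $s$th powers then starts at no less than $2^{\ell^{3/2}}$ times its largest term. While this ratio persists, Chernoff's inequality shows that each block multiplies the sum by a factor in $[m/2,2m]$, except with probability $\exp(-c2^{\ell^{3/2}})$. The largest term is multiplied by at most $\theta^{sb}\le m/2$, so the ratio does persist. A union bound over edges and blocks completes the proof. ∎

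## Appendix C: Number of low eigenvalues away from the defects

We prove Lemma 5. A flat eigenvector at these energies requires correlations between the fields entering a ball. We show that the random pairing cannot supply them, except through a few averages.

Fix $2<r<\alpha'$ and $0\le E\le E_1+\delta/2$, and write $H=H(E)$. We claim that, with overwhelming probability, there are fewer than $e^{2\ell^6}$ linear functionals whose common kernel contains no real $f$ with

$$\|f\|_2^2=N,\qquad \|f\|_r\le2e^{\ell^4}N^{1/r},\qquad \|Hf\|_2^2\le e^{-\ell^{11}}N.\tag{C1}$$

The claim implies the lemma as follows. Divide the energies into intervals of length $e^{-\ell^{11}}$, and apply the claim at each left endpoint $E$. If an interval contained $\lceil e^{2\ell^6}\rceil$ eigenvalues, some combination $f$ of their eigenvectors would lie in the kernel, with $\|f\|_2^2=N$. Applying (13) to each eigenvector gives $\|H_{V'}f\|_r\le N^{1/r}$. Applying it to $f$ then gives the second condition in (C1).

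Extend $f$ by zero on $S$. The squared residual on $V'$ is at most $Ce^{-2\ell^{11}}N$, and on $S$ it is at most $C\|f\|_r^2|S|^{1-2/r}\le N^{1-c}$. So $f$ satisfies (C1), a contradiction.

We now prove the claim, on the event of Lemma 2.

**1. A crude count.** Delete $S_0\cup Z$, and call the remaining matrix $H'$. By (10), its restriction to any ball of radius $R$ is at least $\Omega/2$. Hence
$$\operatorname{Tr}\,[1-H'/(2\Delta)]^{2R}\le|V|\,[1-\Omega/(4\Delta)]^{2R}.$$
By interlacing, every principal submatrix of $H$ has at most $n_0=N\exp[-(\ln N)^c]$ eigenvalues below $\Omega/4$.

**2. The correlations required by (C1).** Put $\Lambda=e^{\ell^5}$, $\iota=e^{-\ell^6}$, and
$$p(t)=\frac1{2\Delta}\sum_{j=0}^{\ell^9}\Big(1-\frac t{2\Delta}\Big)^j.$$
Then $|p(t)-1/t|\le e^{-c\ell^7}$ on $[\Omega/4,2\Delta]$.

Call a vertex $o$ *clean* if $o\notin Z$ and $\operatorname{dist}(o,S_0)>2\ell^9$. All but $N\exp[-(\ln N)^c]$ vertices are clean. Let $\partial o$ be the set of edges $e=(y\to x)$ entering the ball $\mathcal B=\mathcal B_{\ell^2}(o)$.

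For such an edge, let $\hat\zeta_e$ be $p(H_{V\setminus\mathcal B})_{yy}$, rounded down to a multiple of $\iota$. It depends only on the branch of $e$. It is bounded by a partial sum of a nonnegative walk expansion in a region without caps, so $0\le\hat\zeta_e\le\zeta_e(E_*)$. The *type* of $e$ consists of $\hat\zeta_e$ and the module of $y$.

Put $h_e=f(y)-\hat\zeta_ef(x)$. Our functionals are the sums $\sum_o\sum_{e\in\partial o}h_e$, taken over clean $o$ and over edges of one type. There are at most $2/\iota$ of them.

Suppose that $f$ lies in their kernel and satisfies (C1). Eliminating the vertices of $\mathcal B$ from the boundary inward gives
$$f(o)=\sum_{e\in\partial o}J_{oe}h_e+O\Big(\sum_{\mathcal B}|Hf|\Big).$$
The coefficients $J_{oe}\in[0,C]$ depend only on the ball and the types. They are bounded by $e^{o(\ell^2)}$ times the corresponding entries of $B_0^{\ell^2}$. Lemma 2(d) therefore gives $\sum_oJ_{oe}^2=o(1)$, uniformly in $e$.

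By (C1), the clean vertices carry $(1-o(1))N$ of $\|f\|_2^2$. This weight must come from the cross terms
$$\Phi_o(h)=\sum_{e\ne e'\in\partial o}J_{oe}J_{oe'}h_eh_{e'}.$$

Let $\bar h$ be $h$ clipped to $[-\Lambda,\Lambda]$. The $r$-norm bound gives $\sum_eh_e^2\mathbf 1[|h_e|>\Lambda]\le e^{-c\ell^5}N$. Consequently,

$$\sum_o\Phi_o(\bar h)\ge N/2,\qquad \sum_{\rm types}\Big|\sum_{o,e}\bar h_e\Big|\le e^{-\ell^3}N/\Lambda.\tag{C2}$$

**3. Cutting out random balls.** Given the graph and $f$, choose each vertex as a center independently with probability $e^{-\ell^{10}}$, and put $n=Ne^{-\ell^{10}}$. Let $U$ be the union of the balls of radius $\ell^2$ about the centers. Call a center *good* if it is clean and no other center lies within distance $4\ell^9$.

By the inequalities of Markov and Chebyshev, the following hold together with probability at least $1/2$:

- There are at most $2n$ centers, and at most $\iota n$ of them are not good.
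- $\|\mathbf 1_Uf\|_2^2\le C^{\ell^2}n$.
- Up to factors of two, (C2) holds for the good centers, with $N$ replaced by $n$.

Let $H^0=H_{V\setminus U}$, and let $\mathcal Y$ be its spectral subspace below $\Omega/4$. Then $\dim\mathcal Y\le n_0$. Outside $U$ we have $H^0f=\xi+Hf$, where $\xi=A\mathbf 1_Uf$. Inverting $H^0$ on $\mathcal Y^\perp$ shows that some $\varphi\in\mathcal Y$ satisfies
$$\|f-p(H^0)\xi-\varphi\|_2\le e^{-c\ell^7}\|\xi\|_2+4\Omega^{-1}\|Hf\|_2\le\iota\sqrt n.$$

For an edge $(y\to x)$ entering the ball of a good center, locality gives $(p(H^0)\xi)(y)=p(H^0)_{yy}f(x)$. Let $\bar\varphi_e$ be $\varphi(y)$, clipped to $[-\Lambda,\Lambda]$ and rounded to a multiple of $\iota$. Summed over these edges, $|\bar h_e-\bar\varphi_e|$ is at most $C^{\ell^2}\iota n$.

We now extend the sums to all centers whose ball is a tree and forms a component of the subgraph induced by $U$. For these centers, define types from $\min\{\theta,p(H^0)_{yy}\}$, and set $J_{oe}=0$ if it is undefined or outside $[0,C]$. The additional centers contribute at most $C^{\ell^2}\Lambda^2\iota n$. Hence

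$$\sum_o\Phi_o(\bar\varphi)\ge n/8,\qquad \sum_{\rm types}\Big|\sum_{o,e}\bar\varphi_e\Big|\le4e^{-\ell^3}n/\Lambda.\tag{C3}$$

**4. Rematching.** It remains to show that some $\varphi\in\mathcal Y$ satisfies (C3) only with negligible probability. Condition on the centers, on the pairs inside $U$, and on the pairs inside $V\setminus U$. This fixes $\mathcal Y$. We need only consider outcomes with at most $2n$ centers and $\dim\mathcal Y\le n_0$.

Condition also on which outside half-edges are attached to the balls in (C3), and on the type attached at each position. Within each type, the attachment is then a uniform permutation.

A vector $\bar\varphi$ is determined by the position of $\varphi$ relative to at most $N^2$ hyperplanes in $\mathcal Y$. There are therefore at most $N^{Cn_0}$ such vectors. Fix one that satisfies the second inequality in (C3), which the permutations do not affect.

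If the type of $e$ has $m$ members with sum $\Sigma$, then $|\mathbb E\bar\varphi_e\bar\varphi_{e'}|\le2(\Lambda|\Sigma|+\Lambda^2)/m$ for every $e'\ne e$. Thus
$$\Big|\mathbb E\sum_o\Phi_o(\bar\varphi)\Big|\le C^{\ell^2}\big(e^{-\ell^3}n+\Lambda^2/\iota\big)=o(n).$$

A transposition changes the sum by at most $C^{\ell^2}\Lambda^2$. By concentration, the first inequality in (C3) has probability at most $\exp(-Ne^{-2\ell^{10}})$. After a union bound over the $N^{Cn_0}$ vectors, this is still smaller than every power of $1/N$.

By step 3, the probability that Lemma 2 holds and such an $f$ exists is at most twice this bound. The claim follows. ∎
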